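# Distribution-free concentration for the likelihood ratio statistic of convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the log-likelihood ratio statistic of a convex model for independent observations concentrates around its mean at a rate controlled by first moments alone. The model must contain the true distribution and be separable. It may be infinite-dimensional, and no boundedness, envelope or smoothness condition is imposed. The moments involved are the means of the statistic for replicated samples and the mean of a Hellinger-adjusted statistic. For a convex model of dimension $d$, we obtain Bernstein's inequality with a variance factor of order $d$ and a universal scale factor, for every sample size and every true parameter. For monotone binary regression with $n$ i.i.d. observations, the fluctuations are at most of order $n^{1/6}$. Examples show that both kinds of moments are needed and that the inequality fails for logistic regression. Numerical constants are not optimized.

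**Keywords:** Bernstein's inequality; Likelihood ratio statistic; Convex model; Wilks phenomenon; Hellinger distance

## 1 Introduction

Likelihood methods for binary data, such as those used for networks [8], call for tail bounds that remain valid when the success probabilities approach 0 or 1. Let $X_i\sim\mathrm{Ber}(p_i)$ be independent and let $L_n=\prod_{i=1}^n p_i^{X_i}(1-p_i)^{1-X_i}$. Sharpening work of Zhao [22], Ren [16] proved that, whatever the parameters,

$$\mathbb P\big(|\log L_n-\mathbb E\log L_n|\ge t\big)\le 2\exp\Big(-\frac{t^2}{2(\gamma_0 n+t)}\Big),\qquad \gamma_0\approx0.439. \tag{1}$$

Recall that $Y$ is called $\mathrm{sub}\,\Gamma(\nu,b)$, with variance factor $\nu$ and scale factor $b$, if

$$\mathbb E e^{\lambda(Y-\mathbb EY)}\le\exp\Big(\frac{\nu\lambda^2}{2(1-b|\lambda|)}\Big)\qquad\text{for }|\lambda|<1/b.$$

This implies $\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp(-t^2/(2\nu+2bt))$, see [5].

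Ren closes by proposing the study of likelihood ratio statistics. Inequality (1) already concerns one of them: $-\log L_n$ is the log-likelihood ratio of the saturated model $[0,1]^n$, whose maximal likelihood is 1. This statistic is a sum of independent terms only because the parameters are unconstrained. In a general model it is a supremum of such sums, and the terms are unbounded. Does distribution-free concentration survive the maximization?

An affirmative answer would be a finite-sample form of the Wilks phenomenon [10, 20], in which a statistic of size $D$ fluctuates by only $\sqrt D$. The closest results are the following.

- For the multinomial model, Mardia et al. [13] bounded the variance, and Bhatt and Pensia [3] and Agrawal [2] obtained centered exponential bounds. Zhao [23] treated the saturated model on larger alphabets. In these models the maximizer is explicit.
- Boucheron and Massart [6] proved a high-dimensional Wilks phenomenon for bounded losses.
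- Talagrand's inequality [18] requires bounded terms, and Adamczak's extension [1] requires an envelope with a finite Orlicz norm. Log-likelihood ratios have no finite envelope as soon as densities in the model can vanish at the data.

Other work controls the size of the likelihood ratio rather than its fluctuations. This includes the entropy bounds of [4, 21], and recent results for one-parameter mixtures [15] and logistic regression [7].

We answer the question for convex models. Let $X=(X_1,\dots,X_n)$ have independent coordinates in arbitrary measurable spaces, where $X_i$ has density $f_i^*$ with respect to a $\sigma$-finite measure $\mu_i$. A *convex model* is a convex set $\mathcal F$ of $n$-tuples $f=(f_1,\dots,f_n)$ of probability densities that contains $f^*$. We always assume that it is *separable*: every element is a pointwise limit of a sequence from a fixed countable subset. Put

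$$\ell(f;X)=\sum_{i=1}^n\log\frac{f_i(X_i)}{f_i^*(X_i)},\qquad H(f,g)=\frac12\sum_{i=1}^n\int\big(\sqrt{f_i}-\sqrt{g_i}\big)^2d\mu_i,$$

and $H(f)=H(f,f^*)$. With $X^1,X^2,\dots$ independent copies of the whole sample, define the nonnegative variables

$$\Lambda=\sup_{f\in\mathcal F}\ell(f;X),\qquad \Lambda_k=\sup_{f\in\mathcal F}\sum_{j=1}^k\ell(f;X^j),\qquad \widetilde\Lambda=\sup_{f\in\mathcal F}\Big[\ell(f;X)+\frac{H(f)}{16}\Big].$$

For i.i.d. models, $\Lambda_k$ is the statistic at sample size $kn$. The variable $\widetilde\Lambda$ is of the kind that one bounds when proving a rate of convergence for the maximum likelihood estimator. Set

$$V(s)=\mathbb E\widetilde\Lambda+\sum_{k=1}^\infty k^{s-2}\,\mathbb E\Lambda_k. \tag{2}$$

Our main result is that, if $V(0)<\infty$, then $\operatorname{Var}\Lambda\le CV(0)$ and the left tail of $\Lambda$ is sub-Gaussian. Finiteness of $V(s)$ for some $s>0$ gives a Bernstein bound on the right tail. Thus the growth of the mean under replication takes the place of an envelope condition. To our knowledge, even the consequence $\operatorname{Var}\Lambda\le Cd$ for all convex models of dimension $d$ is new.

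Section 2 proves the main inequality, and Sect. 3 evaluates it for parametric and nonparametric models. Section 4 gives two extensions. Section 5 shows by examples what cannot be improved, and Sect. 6 concludes.

*Notation:* The letters $C,c$ denote positive universal constants that may change between occurrences. Logarithms are natural, $t_+=\max(t,0)$, and $\log_\pm t=(\pm\log t)_+$. We write

$$r_i=f_i/f_i^*,\qquad f^{[\tau]}=(1-\tau)f^*+\tau f,\qquad \omega(u)=\log u+1/u-1\ge0.$$

Sample points are taken in $\{f_i^*>0\}$, and $P=\prod_iP_i$ is the law of $X$.

## 2 Bernstein's inequality

We use some standard facts. The function $\sqrt{H(\cdot,\cdot)}$ satisfies the triangle inequality, $H(\cdot)$ is convex, $0\le H\le n$, and

$$H(f)=\sum_i\big(1-\mathbb E\sqrt{r_i(X_i)}\big),\qquad \sum_i\mathbb E\big(1-\sqrt{r_i(X_i)}\big)^2\le2H(f). \tag{3}$$

The pointwise bound $|\sqrt a-\sqrt b|\le4|\sqrt{(a+b)/2}-\sqrt b|$ gives

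$$H(f,g)\le16H\big((f+g)/2,\,g\big). \tag{4}$$

We have $\log t\le t-1$, and $\log t\ge(t-1)-(t-1)^2$ for $t\ge1/2$. Taking $t=\sqrt{r_i}$ yields

$$\mathbb E\ell(f;X)\le-2H(f),\qquad\text{and}\qquad \mathbb E\ell(f;X)\ge-6H(f)\ \text{ if } f\ge f^*/2. \tag{5}$$

**Theorem 1** *There are universal constants $A$ and $C$ such that, for every separable convex model containing $f^*$ with $V(0)<\infty$,*

$$\log\mathbb Ee^{\lambda(\Lambda-\mathbb E\Lambda)}\le C\lambda^2\,V(A\lambda_+)\qquad\text{for all }\lambda\le\frac1{2A}. \tag{6}$$

*In particular, $\operatorname{Var}\Lambda\le 2CV(0)$.*

*Proof* By separability and Scheffé's lemma, $\Lambda$, $\Lambda_k$ and $\widetilde\Lambda$ are increasing limits of the same statistics for polytopes in $\mathcal F$ that contain $f^*$. By monotone convergence and Fatou's lemma, we may assume that $\mathcal F$ is such a polytope.

Fix a finite $M\ge e^6$ and consider the capped statistic

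$$Z(x)=Z_M(x)=\max_{f\in\mathcal F}\sum_i\log\big(r_i(x_i)\wedge M\big)\in[0,n\log M].$$

Let $\hat f=\hat f(x)$ be a measurable maximizer, with ratios $\hat r_i$. Put

$$u_i=\hat r_i(x_i)\wedge M>0,\qquad \xi_i=\log_+u_i.$$

Let $V_M(s)$ be (2) with the sum restricted to $k\le M$. For real $\lambda$, let $Q$ be the law with density $e^{\lambda Z}/\mathbb Ee^{\lambda Z}$ with respect to $P$, and set

$$K=\mathrm{KL}(Q\,\|\,P),\qquad T=\mathbb E_Q\big[Z+H(\hat f)\big].$$

We make two claims. First, for $\lambda\ne0$ with $-1/\log M\le\lambda\le1/6$,

$$K\le C\lambda^2\Big(T+\mathbb E_Q\sum_i\min\big(\xi_i^2,\xi_i/|\lambda|\big)\Big). \tag{7}$$

Second, for every real $\lambda$, every $t\ge1$ and every $\gamma\in(0,1/16]$,

$$T+\mathbb E_Q\sum_i\min(\xi_i^2,t\xi_i)\le C\Big(V_M(8\gamma)+\frac{tK}{\gamma}\Big). \tag{8}$$

*Deduction of the theorem.* Take $t=1/|\lambda|$ and $\gamma=A|\lambda|/8$. The claims give

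$$K\le C_1\lambda^2V_M(A|\lambda|)+8C_1K/A$$

with $C_1$ universal. Choose $A=\max(3,16C_1)$. Then

$$K\le2C_1\lambda^2V_M(A|\lambda|)\qquad\text{if }|\lambda|\le\frac1{2A}\text{ and }\lambda\ge-\frac1{\log M}.$$

The derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda Z}$ is $K/\lambda^2$. Integrating from 0 (Herbst's argument [5]), we get in the same range

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le2C_1\lambda^2V_M(A|\lambda|). \tag{9}$$

For $\lambda>0$, letting $M\to\infty$ proves (6).

For $-1/(2A)\le\lambda<0$, take $M=e^{1/|\lambda|}$, so that $V_M(A|\lambda|)\le e^AV(0)$. If the variables $\xi_i'$ correspond to a higher cap $M'$, then

$$Z_{M'}-Z_M\le\sum_i(\xi_i'-\log M)_+\le|\lambda|\sum_i\xi_i'^2.$$

Apply (8) with cap $M'$, $Q=P$, $t=\log M'$ and $\gamma\downarrow0$. It gives $\mathbb E\sum_i\xi_i'^2\le CV(0)$. Letting $M'\to\infty$, we find $\mathbb E\Lambda-\mathbb EZ_M\le C|\lambda|V(0)$. Since $\Lambda\ge Z_M$, (6) follows from (9).

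For $\lambda<-1/(2A)$, nonnegativity of $\Lambda$ bounds the left side of (6) by $|\lambda|\mathbb E\Lambda\le2A\lambda^2V(0)$. The variance bound follows from (6) as $\lambda\uparrow0$, by Fatou's lemma. We now prove the claims.

*Proof of (7).* Let $f\in\mathcal F$ and $v_i=r_i(x_i)\wedge M$. The capped ratios of $(1-s)\hat f+sf$ are at least $(1-s)u_i+sv_i$. Differentiating at $s=0$ gives the optimality condition familiar from mixture likelihoods [11]:

$$\sum_i(v_i/u_i-1)\le0.$$

The choice $f=f^*$ gives

$$\sum_i(1-1/u_i)\ge0,\qquad \sum_i\omega(u_i)\le Z. \tag{10}$$

For general $f$ and each $i$, we get

$$\sum_{j\ne i}\log(v_j/u_j)\le\sum_{j\ne i}(v_j/u_j-1)\le1. \tag{11}$$

Let $X,X'$ be independent with law $P$, and fix $i$. Write $Z',u_i'$ for the values of $Z,u_i$ after $X_i$ is replaced by $X_i'$, and put $\Delta=Z-Z'$. Apply (11) at the modified sample with $f=\hat f(X)$. This gives $\Delta\le\log u_i-\log u_i'+1$. Using $\hat f(X)$ as a competitor at the modified sample gives $\Delta\le\log u_i+\log_-\hat r_i(X_i')$. Taking the smaller bound,

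$$\Delta\le\xi_i+\eta_i+\zeta_i,\qquad \eta_i=\log_-u_i',\qquad \zeta_i=1\wedge\log_-\hat r_i(X_i'). \tag{12}$$

Subadditivity of entropy [5, Chap. 4], Jensen's inequality and symmetry give

$$K\,\mathbb Ee^{\lambda Z}\le\sum_i\mathbb ER_i,\qquad R_i=\lambda\Delta\big(e^{\lambda Z}-e^{\lambda Z'}\big)\mathbf 1\{\Delta>0\}.$$

Here $R_i\le\lambda^2\Delta_+^2e^{|\lambda|\Delta_+}\min(e^{\lambda Z},e^{\lambda Z'})$. When $\lambda>0$, also $R_i\le\lambda\Delta_+e^{\lambda Z}$. By (12), one of three cases occurs.

- If $\Delta\le3\xi_i$, then $R_i\le C\lambda^2\min(\xi_i^2,\xi_i/|\lambda|)e^{\lambda Z}$. Use the first bound when $|\lambda|\xi_i\le1$. Otherwise $\lambda>0$, because $\xi_i\le\log M$, and the second bound applies.
- If $\Delta\le3\eta_i$, then $R_i\le9\lambda^2\eta_i^2e^{\eta_i/2}e^{\lambda Z'}\le27\lambda^2\omega(u_i')e^{\lambda Z'}$. We used $\eta^2e^{\eta/2}\le3(e^\eta-1-\eta)$, which follows by comparing power series.
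- If $\Delta\le3\zeta_i$, then $R_i\le C\lambda^2\big(1-\sqrt{\hat r_i(X_i')}\big)^2e^{\lambda Z}$, since $1\wedge\log_-w\le3|1-\sqrt w|$.

By symmetry, $\mathbb E\,\omega(u_i')e^{\lambda Z'}=\mathbb E\,\omega(u_i)e^{\lambda Z}$. Summing over $i$ and using (10) and (3) proves (7).

*Proof of (8).* We transfer the maximizer from $Q$ to $P$ by a coupling, in the spirit of Marton [12] and Samson [17]. We then average the maximizers of independent samples. This shows that large fitted ratios force $\mathbb E\Lambda_k$ to be large.

*Step 1: the coupling.* Let $X\sim Q$ and $X'\sim P$ be independent. Let $q_i>0$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$, with respect to $P_i$. Put $\kappa_i=\int q_i\log q_i\,dP_i$, so that $\sum_i\mathbb E\kappa_i=K$. Define

$$a_i=1\wedge\frac{q_i(X_i')}{q_i(X_i)},\qquad \pi_i=\mathbb E(a_i\mid X).$$

Using independent randomization, set $W_i=X_i$ with probability $a_i$ and $W_i=X_i'$ otherwise. Given all variables with indices below $i$, the density of $W_i$ at $w$ is

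$$\int\Big[q_i(w)\wedge q_i(y)+\big(q_i(y)-q_i(w)\big)_+\Big]dP_i(y)=1.$$

Hence $W\sim P$. We show that

$$\mathbb E\sum_i(1-\pi_i)^2\le\mathbb E\sum_i(1-a_i)^2\le4K,\qquad \mathbb E\sum_i\omega(1/\pi_i)\le18K. \tag{13}$$

Condition on $X_1,\dots,X_{i-1}$. Jensen's inequality gives $(\int\sqrt{q_i}\,dP_i)^2\ge e^{-\kappa_i}$. The conditional mean of $(1-a_i)^2$ is therefore

$$\iint\frac{(q_i(x)-q_i(y))_+^2}{q_i(x)}\,dP_i\,dP_i\le4\iint\big(\sqrt{q_i(x)}-\sqrt{q_i(y)}\big)_+^2\,dP_i\,dP_i\le4(1-e^{-\kappa_i})\le4\kappa_i.$$

This proves the first part of (13). For the second, write $q=q_i(X_i)$. By Cauchy–Schwarz,

$$q\,e^{-\kappa_i}\le\int(q\wedge q_i)\,dP_i\int(q\vee q_i)\,dP_i\le q\,\pi_i(1+q).$$

Thus $\omega(1/\pi_i)\le\log(1/\pi_i)\le\kappa_i+1+\omega(q)$. Also, $\omega(1/\pi_i)\le(1-\pi_i)^2$ when $\pi_i\ge1/2$. In all cases,

$$\omega(1/\pi_i)\le4(1-\pi_i)^2+\kappa_i+\omega(q).$$

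The conditional mean of $\omega(q)$ is $\kappa_i$, and (13) follows.

From now on $\hat f=\hat f(X)$. Let $0<\tau\le1/2$. Since $\log(1+\tau(r-1))\ge-2\tau(1-r)_+$ for $r\ge0$,

$$\mathbb E\,\ell(\hat f^{[\tau]};W)\ge\mathbb E\sum_i\pi_i\log\big(1+\tau(u_i-1)\big)-2\tau\,\mathbb E\sum_i(1-a_i)\big(1-\hat r_i(X_i')\big)_+.$$

As $X'$ is independent of $\hat f$, (3) gives $\mathbb E\sum_i(1-\hat r_i(X_i'))_+^2\le8T$. By (13) and Cauchy–Schwarz,

$$\mathbb E\,\ell(\hat f^{[\tau]};W)\ge\mathbb E\sum_i\pi_i\log\big(1+\tau(u_i-1)\big)-12\tau\sqrt{KT}. \tag{14}$$

*Step 2: replication.* Fix $k\ge1$, put $\tau=1/(2k^2)$, and take independent copies $(\hat f^j,W^j)$, $j\le k$, of $(\hat f,W)$. By convexity, $\mathcal F$ contains

$$g=f^*+\frac\tau2\sum_{l=1}^k(\hat f^l-f^*)\qquad\text{and}\qquad g^j=f^*+\tau\sum_{l\ne j}(\hat f^l-f^*).$$

The element $g^j$ is independent of $W^j$. It satisfies $g^j\ge f^*/2$ and $\mathbb EH(g^j)\le k\tau T$. So (5) gives $\mathbb E\ell(g^j;W^j)\ge-3T/k$. For each $j$, $g$ is the midpoint of $g^j$ and $(\hat f^j)^{[\tau]}$. Concavity of $\ell$ now yields

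$$\mathbb E\Lambda_k\ge\sum_j\mathbb E\ell(g;W^j)\ge\frac k2\,\mathbb E\,\ell(\hat f^{[\tau]};W)-\frac{3T}2. \tag{15}$$

Define $G_k(u)=\log(1+\tau(u-1))-\tau(1-1/u)$. By (10), (13) and the bound $(1-1/u)_+^2\le2\omega(u)$,

$$\mathbb E\sum_i\pi_i(1-1/u_i)\ge-\mathbb E\sum_i(1-\pi_i)(1-1/u_i)_+\ge-3\sqrt{KT}.$$

Together with (14) and (15), this gives

$$\mathbb E\sum_i\pi_iG_k(u_i)\le\frac{2\mathbb E\Lambda_k+3T}k+15\tau\sqrt{KT}\le\frac{2\mathbb E\Lambda_k+7T+4K}k. \tag{16}$$

Note that $G_k(u)\ge\tau\omega(u)\ge0$ and $G_k(u)\ge\log u-2\log k-2$. It follows that, for $0<u\le M$ and $\xi=\log_+u$,

$$\xi^2e^{\gamma\xi}\le64\sum_{k\le M}k^{8\gamma-1}G_k(u). \tag{17}$$

Indeed, for $0<\xi\le8$ the term $k=1$ suffices, because $\omega(e^\xi)\ge\xi^2/(2+\xi)$ and $e^{\gamma\xi}\le\sqrt e$. For $\xi>8$, use the integers $k\in[e^{\xi/8},e^{\xi/4}]$. Each has $G_k(u)\ge\xi/4$ and $k^{8\gamma}\ge e^{\gamma\xi}$, and their reciprocals sum to at least $\xi/8-1/e\ge\xi/16$.

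Since $8\gamma\le1/2$, (16) and (17) imply

$$S:=\mathbb E\sum_i\pi_i\xi_i^2e^{\gamma\xi_i}\le C\big(V_M(8\gamma)+T+K\big). \tag{18}$$

*Step 3: closing the estimates.* According to whether $\pi_ie^{\gamma\xi_i}\ge1/e$ or not,

$$\text{either}\quad\xi_i^2\le3\pi_i\xi_i^2e^{\gamma\xi_i}\qquad\text{or}\qquad\gamma\xi_i\le\log(1/\pi_i)-1\le\omega(1/\pi_i).$$

Therefore (13) and Cauchy–Schwarz give

$$\mathbb E\sum_i\min(\xi_i^2,t\xi_i)\le3S+\frac{18tK}\gamma,\qquad \mathbb E\sum_i(1-\pi_i)\xi_i\le\sqrt{12KS}+\frac{18K}\gamma. \tag{19}$$

Use $\hat f^{[1/2]}$ as a competitor in $\widetilde\Lambda$ for the sample $W$. By (4), $H(\hat f^{[1/2]})\ge H(\hat f)/16$. Moreover,

$$\sum_i\pi_i\log\frac{1+u_i}2\ge\frac12\sum_i\pi_i\log u_i\ge\frac Z2-\frac12\sum_i(1-\pi_i)\xi_i.$$

Hence (14) with $\tau=1/2$ gives

$$\frac T{256}\le\mathbb E\widetilde\Lambda+\frac12\,\mathbb E\sum_i(1-\pi_i)\xi_i+6\sqrt{KT},$$

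where $\mathbb E\widetilde\Lambda$ is the mean under $P$. Combining this with (18) and (19),

$$T+S\le C\Big(V_M(8\gamma)+\frac K\gamma+\sqrt{K(T+S)}\Big).$$

Both $T$ and $S$ are finite because of the cap. So $T+S\le C(V_M(8\gamma)+K/\gamma)$, and the first bound in (19) gives (8). □

When the means grow polynomially, Theorem 1 takes the same form as (1).

**Theorem 2** *Let $\mathcal F$ be a separable convex model containing $f^*$. Suppose that $\mathbb E\widetilde\Lambda\le D$ and $\mathbb E\Lambda_k\le Dk^\alpha$ for all $k\ge1$, where $0\le\alpha<1$. Then $\Lambda$ is $\mathrm{sub}\,\Gamma\big(\frac{CD}{1-\alpha},\frac C{1-\alpha}\big)$. In particular, for $t>0$,*

$$\mathbb P\big(|\Lambda-\mathbb E\Lambda|\ge t\big)\le2\exp\Big(-\frac{c(1-\alpha)t^2}{D+t}\Big).$$

*Proof* For $0\le s\le(1-\alpha)/2$, we have

$$V(s)\le D\Big(2+\frac1{1-\alpha-s}\Big)\le\frac{4D}{1-\alpha}.$$

Apply (6) for $|\lambda|\le(1-\alpha)/(2A)$. □

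*Remark 1* Both factors in Theorem 2 are optimal up to universal constants, see Examples 1 and 2 below.

## 3 Parametric and nonparametric models

To apply Theorem 2, only expectations have to be bounded. We start with finite-dimensional models, which are automatically separable. The proof is a volume comparison, related to the one by which Compton et al. [9] bound the local Hellinger entropy of finite mixtures.

**Theorem 3** *Let $\mathcal F$ be a convex model of affine dimension $d\ge1$ containing $f^*$. Then $\Lambda$ is $\mathrm{sub}\,\Gamma(Cd,C)$. In particular, $\operatorname{Var}\Lambda\le Cd$ and, for $t>0$,*

$$\mathbb P\big(|\Lambda-\mathbb E\Lambda|\ge t\big)\le2\exp\Big(-\frac{ct^2}{d+t}\Big).$$

*Proof* We claim that

$$\mathbb E\widetilde\Lambda\le15d. \tag{20}$$

The model for $k$ copies of the sample is again convex of dimension $d$. So (20) also gives $\mathbb E\Lambda_k\le15d$, and Theorem 2 applies with $\alpha=0$.

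To prove (20), we may assume that $\mathcal F$ is a polytope of dimension $d$. Let $df$ be Lebesgue measure on its affine hull, and put

$$I=\int_{\mathcal F}e^{-H(f)/2}\,df,\qquad J=\int_{\mathcal F}e^{(\ell(f;X)+H(f))/2}\,df,\qquad \rho(df)=I^{-1}e^{-H(f)/2}\,df.$$

By (3), $\mathbb Ee^{\ell(f;X)/2}\le e^{-H(f)}$. Thus $\mathbb EJ\le I$ and $\mathbb E\log(J/I)\le0$.

For $0<s\le1$, substituting $f^{[s]}$ for $f$ and using $H(f^{[s]})\le sH(f)$ gives $I\ge s^d\int_{\mathcal F} e^{-sH/2}\,df$. Equality holds at $s=1$, and differentiating there shows that $\int H\,d\rho\le2d$.

Fix $g\in\mathcal F$. The map $\varphi(f)=(g+f^{[1/2]})/2$ sends $\mathcal F$ into itself and has Jacobian $4^{-d}$. Since $df\ge I\rho(df)$, Jensen's inequality gives

$$\int(\ell+H)(\varphi(f))\,\rho(df)\le2\log(4^dJ/I).$$

By concavity, $\ell(g)\le2\ell(\varphi(f))-\ell(f^{[1/2]})$. By (4) and the triangle inequality,

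$$\sqrt{H(g)}\le4\sqrt{H(\varphi(f))}+5\sqrt{H(f^{[1/2]})},$$

so $H(g)\le32H(\varphi(f))+25H(f)$. Integrating over $f$ and taking the supremum over $g$, we obtain

$$\widetilde\Lambda\le4\log(4^dJ/I)-\int\ell(f^{[1/2]};X)\,\rho(df)+\frac{25}{16}\int H\,d\rho.$$

Finally, (5) gives $-\mathbb E\ell(f^{[1/2]};X)\le3H(f)$. Therefore $\mathbb E\widetilde\Lambda\le(4\log4+6+25/8)d\le15d$. □

*Remark 2* Theorem 3 covers Bernoulli variables whose parameter vector ranges over any convex subset of $[0,1]^n$, including at boundary points. The full cube gives (1) up to constants, and shows that the order $d$ of the variance is attained. Mixtures of $d+1$ arbitrary known densities are also covered. Point masses give the multinomial inequality of [2], again up to constants.

For the next result, the observations are i.i.d. and a density $f$ is identified with $(f,\dots,f)$. A *Hellinger bracket of size $u$* is a set $\{f:f_L\le f\le f_U\}$ with $f_L\ge0$ and $\|\sqrt{f_U}-\sqrt{f_L}\|_2\le u$.

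**Theorem 4** *Let $X_1,\dots,X_n$ be i.i.d. with density $f^*$ in a separable convex class $\mathcal F$. Suppose that, for every $u\in(0,2]$, the class is covered by at most $\exp(Bu^{-\beta})$ Hellinger brackets of size $u$, where $0<\beta<2$. Then $\Lambda$ is $\mathrm{sub}\,\Gamma(C'n^{\beta/(2+\beta)},C)$, where $C'$ depends only on $B$ and $\beta$.*

*Proof* Put $\alpha=\beta/(2+\beta)<1/2$ and $D=n^\alpha$. It suffices to show that $\mathbb E\widetilde\Lambda\le C'D$. The same bound at sample size $kn$ then verifies the other hypothesis of Theorem 2. We use the classical midpoint argument of [4].

We need the following consequence of [14, Theorem 6.8]. Let $\mathcal G$ be a countable class with $\mathbb E|g(X_1)|^m\le m!\,\sigma^2/2$ for all $g\in\mathcal G$ and integers $m\ge2$. Suppose that, for each $u\in(0,\sigma]$, it is covered by $e^{N(u)}$ brackets whose widths satisfy these moment bounds with $u$ in place of $\sigma$. Then, with probability at least $1-e^{-t}$,

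$$\sup_{g\in\mathcal G}\sum_i\big(g(X_i)-\mathbb Eg(X_i)\big)\le C\Big(\sqrt n\int_0^\sigma\sqrt{N(u)}\,du+(1+\sigma)N(\sigma)+\sigma\sqrt{nt}+t\Big). \tag{21}$$

For nonnegative $f$, put $g_f=\frac12\log\frac{f+f^*}{2f^*}$. The difference $z=|g_f-g_{f'}|$ satisfies $e^z-1\le|\sqrt f-\sqrt{f'}|/\sqrt{f^*}$. Since $z^m/m!\le(e^z-1)^2/2$ for $m\ge2$,

$$\mathbb E|g_f(X_1)-g_{f'}(X_1)|^m\le\frac{m!}2\big\|\sqrt f-\sqrt{f'}\big\|_2^2.$$

Restrict $f$ to a countable dense subset containing $f^*$. Let $Y_j\ge0$ be the supremum in (21) over the functions $g_f$ with $H(f)\le2^jD$. Only indices $j\ge0$ with $2^{j-1}D\le n$ are needed. For these, (21) applies with $\sigma^2=2^{j+1}D/n\le4$ and $N(u)=Bu^{-\beta}$. It gives $Y_j\le C'2^{j/2}(D+t)$ with probability at least $1-e^{-t}$. Hence $\mathbb EY_j^3\le C'2^{3j/2}D^3$.

Concavity gives $\ell(f)\le2\ell(f^{[1/2]})=4\sum_ig_f(X_i)$. By (4) and (5), the right side has mean at most $-H(f)/4$. Splitting according to the size of $H(f)$,

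$$\widetilde\Lambda\le4Y_0+\sum_{j\ge1}\big(4Y_j-2^{j-4}D\big)_+.$$

The inequality $(x-y)_+\le x^3/y^2$ now gives $\mathbb E\widetilde\Lambda\le C'D\sum_{j\ge0}2^{-j/2}$. □

*Remark 3* Consider $n$ i.i.d. pairs consisting of a real covariate $z$ and a response with law $\mathrm{Ber}(\theta(z))$. Let the model consist of all nondecreasing right-continuous $\theta:\mathbb R\to[0,1]$, and assume it contains the true function. It is convex, and rational step functions show that it is separable. Both $\sqrt\theta$ and $\sqrt{1-\theta}$ are monotone. Monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy at most $C/u$ under every probability measure [19, Theorem 2.7.5]. Theorem 4 therefore gives

$$\mathbb P\big(|\Lambda-\mathbb E\Lambda|\ge t\big)\le2\exp\Big(-\frac{ct^2}{n^{1/3}+t}\Big).$$

The constant is the same for every covariate law and every true $\theta$, which may have jumps or take the values 0 and 1.

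## 4 Extensions

The results apply to composite null hypotheses. Let $\mathcal F_0\subset\mathcal F_1$ be separable convex models containing $f^*$. The statistic for testing $\mathcal F_0$ within $\mathcal F_1$ is $\Lambda(\mathcal F_1)-\Lambda(\mathcal F_0)$. If $\mathcal F_1$ satisfies the hypotheses of Theorem 2, then so does $\mathcal F_0$. Both statistics are then $\mathrm{sub}\,\Gamma(\nu,b)$ with the factors given there. By Cauchy–Schwarz, their difference is $\mathrm{sub}\,\Gamma(4\nu,2b)$.

Next, consider a $d$-dimensional convex family of tuples of nonnegative functions $r_i$ with $\mathbb Er_i(X_i)\le1$, containing $(1,\dots,1)$. Complete each measure $r_i\,dP_i$ by placing its missing mass at a new point. This produces a convex model of dimension at most $d$, so Theorem 3 holds for $\sup_r\sum_i\log r_i(X_i)$. It therefore covers the optimization of products of independent e-values, studied for $d=1$ in [15]. It also covers a misspecified finite-dimensional convex model for i.i.d. data, provided the model has an element $f^\circ$, positive at the data, with $\mathbb E[f(X_1)/f^\circ(X_1)]\le1$ for all $f$. The ratios are then taken relative to $f^\circ$.

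## 5 Examples

**Example 1 (the series and the variance factor).** Take $n=1$ and the model of all laws on $\{0,1,\dots,m\}$. Let $f^*$ have mass $1/2$ at 0 and $1/(2m)$ elsewhere. Then $\operatorname{Var}\Lambda=\frac14\log^2m$, whereas $\mathbb E\widetilde\Lambda\le1+\log(2m)$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality give

$$\mathbb E\Lambda_k\le k\log(1+m/k).$$

So $V(0)=O(\log^2m)$, which is the order of the variance. Replacing the weights $k^{-2}$ by any weights $o(k^{-2})$ would give the false bound $o(\log^2m)$.

Given $\alpha$, choose $m=\lceil e^{1/(1-\alpha)}\rceil$. Since $\log(1+x)\le x^{1-\alpha}/(1-\alpha)$, Theorem 2 applies with $D=C/(1-\alpha)$. The variance is at least $cD/(1-\alpha)$.

**Example 2 (the scale factor).** Take one $\mathrm{Ber}(p)$ variable and the model $[0,1]$. Size-biasing the two binomial counts and applying Jensen's inequality gives

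$$\mathbb E\Lambda_k\le kp\log\Big(1+\frac1{kp}\Big)+p\le\frac{2(kp)^\alpha}{1-\alpha}.$$

At parameter $\theta$ we have $H\le|\theta-p|$, which gives $\mathbb E\widetilde\Lambda\le\mathbb E\Lambda+2p$. So Theorem 2 applies with $D=4p^\alpha/(1-\alpha)$. On the other hand,

$$\log\mathbb Ee^{\lambda(\Lambda-\mathbb E\Lambda)}=\log\big(p^{1-\lambda}+(1-p)^{1-\lambda}\big)-O\big(p\log(1/p)\big).$$

For every $\lambda>1-\alpha$, the ratio of this quantity to $D$ tends to infinity as $p\to0$. Thus no scale factor below $1/(1-\alpha)$ is possible with a variance factor proportional to $D$.

**Example 3 (the Hellinger term).** Use the alphabet $\{0,1,*\}$, with $f_i^*$ uniform on $\{0,1\}$. Let $\eta=n^{-1/2}$ and $\mathcal A=\{s\in\{0,1\}^n:\sum_is_i\le n/2\}$. For $s\in\mathcal A$, let $f_i^s$ have mass $(1+\eta)/2$ at $s_i$ and the remaining mass at $*$. Let $\mathcal F$ be the convex hull of $f^*$ and these elements.

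In $k$ copies of the sample, let $N_s$ count the observations that agree with $s$. The inequality $\log r\le r-1$ gives

$$\Lambda_k\le\max_{s\in\mathcal A}\big((1+\eta)N_s-nk\big)_+\le k\sqrt n.$$

For large $n$ and $k\ge2$, Chernoff's bound gives $\mathbb P(\Lambda_k>0)\le2^ne^{-0.6nk}\le e^{-nk/4}$. Hence $\mathbb E\Lambda_k\le\sqrt n$ for all $k$.

However, $\Lambda\ge\sqrt n/2$ when $X\in\mathcal A$, while $\Lambda=0$ when $\sum_iX_i\ge n/2+\sqrt n$. Both events have probability bounded away from zero, so $\operatorname{Var}\Lambda\ge cn$. The term $\mathbb E\widetilde\Lambda$ cannot be removed from (2).

**Example 4 (convexity).** A concave log-likelihood in some parametrization is not enough. Consider logistic regression in $\mathbb R^d$, $d\ge2$, with true parameter $\delta^2e_1$. Take the $n=3d-2$ design vectors

$$\delta^{-1}e_1,\qquad e_2,\dots,e_d,\qquad \delta^{-3}(e_1\pm e_j)\quad(2\le j\le d).$$

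As $\delta\to0$, the first $d$ responses become fair coins. With probability tending to one, all other responses equal 1. On that event the true likelihood tends to $2^{-d}$.

If the first response is 1, a vector $(2,\pm1,\dots,\pm1)$ separates the data, so $\Lambda\to d\log2$. If it is 0, every $\theta$ with likelihood at least $2^{-d-1}$ satisfies

$$\theta_1\le(d+1)\delta,\qquad |\theta_j|\le\theta_1+(d+1)\delta^3\quad(j\ge2).$$

For such $\theta$, each of the first $d$ likelihood factors is at most $1/2+o(1)$, so $\Lambda\to0$. Consequently,

$$\liminf_{\delta\to0}\operatorname{Var}\Lambda\ge\frac{(d\log2)^2}4.$$

Yet $V(0)\le Cd$ by (20), because the model lies inside the saturated model of dimension $n$. So Theorems 1 and 3 both fail for logistic regression.

## 6 Conclusion

Distribution-free concentration of the Bernoulli log-likelihood is one case of a property of convex models. For independent observations from a separable convex model, the fluctuations of the likelihood ratio statistic are controlled by the first moments in (2). They are at most of order $\sqrt d$ in dimension $d$, and at most of order $n^{1/6}$ in monotone binary regression.

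The results have some limitations. The numerical constants are not sharp, so we do not improve $\gamma_0$ in (1). The inequalities are centered at $\mathbb E\Lambda$, which may depend on the true distribution. Finally, block models with unknown labels are not convex, and Example 4 shows that nonconvex models need further assumptions.
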